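\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\One}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
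\newcommand{\SCIG}{\operatorname{SCI}_{\mathrm G}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title[Endpoint Koopman Similarity]{Endpoint Koopman Similarity For Ergodic Systems: Common Finite Extensions From $L^1$, Graph Calibration Families, And Non-Borelness On $L^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two Koopman operators are similar if a bounded invertible operator intertwines them. We study what similarity on $L^p$ says about invertible, ergodic, probability-preserving dynamics, and how hard it is to decide.

First, we prove that two such actions of a countable group that are similar on $L^1$ have a common ergodic finite extension. The proof constructs traces on the linear span of joinings. The conclusion cannot be improved to isomorphism, and it fails on $L^p$ for every $1<p<\infty$. Nontrivial finite-alphabet Bernoulli shifts of $\mathrm{SL}_3(\Z)$ are all similar on each reflexive $L^p$, but on $L^1$ they are similar exactly when their base entropies agree.

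Second, we assign to every countably infinite connected graph a weakly mixing measure-preserving homeomorphism of one fixed Cantor probability space. On $L^2$ the Koopman operators are all unitarily equivalent. On $L^1$ they are similar exactly when the graphs are isomorphic. On $L^p$, for $1<p<\infty$ and $p\ne2$, they are similar exactly when each graph embeds in the other. Similarity on $L^\infty$, with no weak$^*$ continuity assumed, lies between these two relations.

Third, for measure-preserving homeomorphisms of this space and every $p\in[1,\infty]\setminus\{2\}$, similarity is not Borel, and deciding it from exact point evaluations has infinite Solvability Complexity Index. For $1<p<\infty$ and $p\neq2$ it is a complete analytic equivalence relation, hence strictly more complex than isomorphism of the underlying systems.
\end{abstract}

\maketitle

\begin{center}\small
\textbf{Keywords:} Koopman operators; similarity; joinings; finite extensions; traces; analytic equivalence relations; Solvability Complexity Index
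\end{center}
\tableofcontents

\section{Introduction}

The Solvability Complexity Index (SCI) of a problem is the least number of successive limits needed to solve it by procedures that each read finitely many data \cite{Han11,BCHNS}. For the Koopman operator $\K_Ff=f\circ F$ \cite{Koo31}, the data are values of the map $F$. Spectral problems for $\K_F$ have been placed in this hierarchy on $L^2$ by Colbrook, Mezi\'c and Stepanenko \cite{CMS}, and on $L^p$ with $1<p<\infty$ by Sorg \cite{Sor25}.

Our starting point is Sorg's treatment of the endpoints $L^1$ and $L^\infty$ \cite{Sor26}. It looks for non-Borel behaviour on $L^\infty$ among measure-preserving Cantor maps, and closes two routes to it. In particular, the $L^\infty$ eigenvalues of such a map are its $L^2$ eigenvalues, and having a given eigenvalue is a Borel property. Infinite SCI is reached there through a tagged union of problems of finite height. This leaves a basic question. Does an endpoint Koopman operator, viewed only as a bounded linear operator, know something about the dynamics that the other exponents do not, and can that information be computed?

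We answer this by passing from spectral sets to the whole similarity class. On $L^2$, similarity is unitary equivalence. That relation is Borel \cite{HT12}, and it does not separate Bernoulli shifts. For $p\ne2$, a surjective \emph{isometric} intertwiner of ergodic systems comes from an isomorphism, by Lamperti's theorem \cite{Lam58}; see \cite[Sec.~2.2]{KL}. A bounded change of linear coordinates has no such pointwise form. The closest relation studied in ergodic theory is Vershik's Markov quasi-similarity, which asks for Markov intertwiners with dense range in both directions. It does not imply weak isomorphism \cite{FL10} and does not preserve entropy \cite{RT}. On the side of complexity, the closest result is the theorem of Foreman, Rudolph and Weiss that isomorphism of ergodic automorphisms is not Borel \cite{FRW11}.

All actions below are invertible and preserve a probability measure. We write $X\sim_pY$ for similarity on $L^p$. The paper has four contributions.

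(i) \textbf{Common finite extensions from $L^1$.} If $X$ and $Y$ are ergodic actions of a countable group and $X\sim_1Y$, then one ergodic system is a finite-to-one extension of both (Theorem~\ref{thm:L1}). A Sunada-type example shows that $X$ and $Y$ need not be isomorphic (Proposition~\ref{prop:sunada}).

(ii) \textbf{Failure away from the endpoint.} Two systems that are factors of each other are similar on $L^p$ for all $1<p<\infty$ (Proposition~\ref{prop:SB}). They need not have a common finite extension (Remark~\ref{rem:fails}). Thus (i) cannot be deduced by treating a similarity and its inverse as two separate embeddings. For finite-alphabet Bernoulli shifts of $\mathrm{SL}_3(\Z)$, the space $L^1$ recovers the base entropy and no reflexive $L^p$ does (Corollary~\ref{cor:SL3}).

(iii) \textbf{Graph calibration families.} There are weakly mixing homeomorphisms $F_G$ of one Cantor probability space such that, for connected graphs $G,H$ on $\N$, the following holds (Theorem~\ref{thm:family}).
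\[
\begin{array}{c|l}
p & F_G\sim_pF_H\ \text{holds}\\ \hline
2 & \text{always}\\
1 & \text{if and only if }G\cong H\\
1<p<\infty,\ p\neq2 & \text{if and only if $G$ and $H$ embed in each other}\\
\infty & \text{if $G\cong H$, and only if $G$ and $H$ embed in each other}
\end{array}
\]

(iv) \textbf{Non-Borel similarity and infinite SCI.} For measure-preserving homeomorphisms of this space and every $p\ne2$, including $p=\infty$, similarity is not Borel and has infinite type-$G$ SCI. For $1<p<\infty$, $p\ne2$, every analytic equivalence relation reduces to it (Theorem~\ref{thm:SCI}). This gives a non-Borel $L^\infty$ problem for measure-preserving Cantor maps. It concerns similarity, and not the approximate point spectrum asked about in \cite{Sor26}.

The main new tool is the trace of Section~\ref{sec:L1}. Its model is the Hattori--Stallings trace \cite{Hat65,Sta65}, together with the familiar fact that two composites $fg$ and $gf$ have isomorphic sets of fixed points. For a self-joining, we measure the probability that the largest factor it fixes is a prescribed system, up to finite extension. This quantity becomes a trace after all finite extensions have been adjoined.

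Several supporting ideas are borrowed. Section~\ref{sec:reflexive} uses Burkholder's inequality \cite{Bur66} and a square-function argument in the style of Johnson, Maurey, Schechtman and Tzafriri \cite{JMST79}; the use of atomic parts of kernels goes back to Kalton \cite{Kal78}. Building examples from minimal self-joinings is Rudolph's method \cite{Rud79}. The requirement that one point query reveal at most one input bit is taken from the calibration families of \cite{Sor26}.

\section{Koopman Similarity And Joinings}\label{sec:framework}

Throughout, $\Gamma$ is a countable group and scalars are complex. A \emph{system} is a measure-preserving Borel action of $\Gamma$ on a standard probability space. We write $(X,\mu)$ and $(Y,\nu)$, or just $X$ and $Y$. A \emph{factor map} is an equivariant measure-preserving map, and a \emph{joining} is an invariant measure on a product with the given marginals. We refer to \cite{Gla03} for standard facts.

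\begin{definition}[Similarity]
Let $1\le p\le\infty$. An \emph{intertwiner} is a bounded linear map $U:L^p(X)\to L^p(Y)$ with $U(f\circ\gamma)=(Uf)\circ\gamma$ for all $\gamma\in\Gamma$. We write $X\sim_pY$ if there is an invertible intertwiner. For $p=\infty$, weak$^*$ continuity is not required.
\end{definition}

\begin{definition}[Finite extensions and commensurability]
Let $\pi,\pi'$ be random variables with values in standard Borel spaces. We call $\pi'$ \emph{finite over} $\pi$ if its conditional law given $\pi$ is almost surely finitely supported. This depends only on their joint law. A factor map $\pi:W\to X$ is a \emph{finite extension} if $\id_W$ is finite over $\pi$. Ergodic systems $X,Y$ are \emph{commensurable} if some ergodic system is a finite extension of both. Equivalently, they have an ergodic joining that is finite over each coordinate.
\end{definition}

By Rokhlin's skew product theorem, an ergodic finite extension of $X$ has the form $X\times\{1,\dots,n\}$, with uniform measure on the fibres and with the action given by a cocycle into the symmetric group $\Sym_n$.

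An invariant probability measure that is absolutely continuous with respect to an ergodic one equals it. In particular, \emph{conditioning a joining of ergodic actions on a non-null invariant set does not change its marginals}.

A \emph{Markov intertwiner} is a positive intertwiner $A$ with $A\One=\One$ and $\int Af=\int f$. The formula $Af=\E_\alpha[f(x)\mid y]$ gives an affine bijection between joinings $\alpha$ of $X,Y$ and Markov intertwiners. Composition of operators corresponds to gluing two joinings conditionally independently along the middle coordinate.

\begin{lemma}[Intertwiners and joinings]\label{lem:markov}
Let $X,Y$ be ergodic. For $1\le q<\infty$, every positive intertwiner $L^q(X)\to L^q(Y)$ is a multiple of a Markov intertwiner. Every intertwiner $L^1(X)\to L^1(Y)$ is a linear combination of four Markov intertwiners.
\end{lemma}

\begin{proof}
If $U$ is a positive intertwiner, then $U\One$ and $U^*\One$ are invariant, hence constant, and the two constants agree. This proves the first claim.

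For the second, take real and imaginary parts. Every bounded operator $U$ between real $L^1$ spaces has a modulus $|U|$, the least positive operator dominating $\pm U$ \cite{CK64}. If $U$ is an intertwiner, then so is $|U|$, by uniqueness. Apply the first claim to $|U|\pm U$.
\end{proof}

\begin{lemma}[Atoms of a joining]\label{lem:atoms}
Let $\kappa=\int\kappa_y\otimes\delta_y\,d\nu(y)$ be a joining of ergodic systems $X,Y$. Modulo a $\kappa$-null set,
\[
\{(x,y):\kappa_y(\{x\})>0\}
\]
is a union of at most countably many non-null invariant sets, on each of which the normalized measure $\kappa$ is an ergodic joining that is finite over $Y$.
\end{lemma}

\begin{proof}
The set $R_k=\{(x,y):\kappa_y(\{x\})\ge1/k\}$ is invariant, and its fibres over $Y$ have at most $k$ points. Let $R\subseteq R_k$ be invariant and non-null. Its conditional measure given $y$ is invariant, hence a positive constant, hence at least $1/k$. So $R_k$ splits into at most $k$ minimal non-null invariant sets. Conditioning on any of them gives an ergodic joining. Take the union over $k$.
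\end{proof}

A null subset of the set of atoms has empty fibre over almost every $y$. The sets in Lemma~\ref{lem:atoms} therefore contain \emph{all} atoms of almost every $\kappa_y$.

\section{\texorpdfstring{$L^1$}{L1} Similarity: A Trace And The Common Finite Extension}\label{sec:L1}

\subsection{Adjoining All Finite Extensions}

\begin{lemma}[The cover]\label{lem:cover}
For every ergodic system $X$ there is an ergodic measure-preserving action on a probability space
\[
\bar X=X\times\prod_{\xi}\Sym_{n_\xi},
\]
with a possibly uncountable index set and with projection $\pr:\bar X\to X$, such that the following holds.
\begin{enumerate}[label=(\alph*)]
\item Keeping $X$ and finitely many further coordinates gives an ergodic finite extension of $X$, called a \emph{level}.
\item For every ergodic finite extension $W\to X$ there are factor maps $g_1,\dots,g_n:\bar X\to W$, depending only on one level, such that $g_1(x),\dots,g_n(x)$ list the fibre over $\pr(x)$ for almost every $x$.
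\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ run through all Borel cocycles $\Gamma\times X\to\Sym_{n_\xi}$, and let $\Gamma$ act on the coordinate $\xi$ by left multiplication with this cocycle. For a finite set $\Xi$ of indices, give $X\times\prod_{\xi\in\Xi}\Sym_{n_\xi}$ the product of $\mu$ and the uniform measures. An invariant subset has almost surely constant fibre size. Hence there are finitely many ergodic components, and each is an ergodic finite extension of $X$.

Deleting coordinates maps ergodic components to ergodic components. An inverse limit of nonempty finite sets is nonempty, so we can choose one component for each $\Xi$ in a compatible way. Kolmogorov's extension theorem gives an invariant measure on the product $\sigma$-algebra of $\bar X$ that satisfies (a). An invariant $L^2$ function has constant conditional expectation on every level, so it is constant.

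For (b), write $W=X\times\{1,\dots,n\}$ with cocycle $\xi$, and put $g_k(x)=(\pr(x),x_\xi(k))$. This map is equivariant. Its image measure is invariant and absolutely continuous with respect to the measure of $W$, so the two are equal.
\end{proof}

We fix one cover for each ergodic system.

\begin{definition}[Charts and lifts]
A \emph{chart} of $X$ with \emph{target} $E$ is a factor map $\pi:\bar X\to E$ onto a system $E$ that depends only on one level. The \emph{lift} $\bar\lambda$ of a joining $\lambda$ of finitely many ergodic systems is obtained by choosing, conditionally independently, a point of the cover above each coordinate. On levels it is defined by disintegration, and on the covers by Kolmogorov extension.
\end{definition}

Targets of charts are ergodic. The map $\pr$ is a chart, and every chart is finite over $\pr$.

\subsection{The Trace}

We write $\bigvee$ for the supremum of a family of events modulo null sets. It is always represented by the union of a countable subfamily. Consequently suprema are preserved by measure-preserving embeddings of measure algebras, and by passage to an absolutely continuous measure.

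\begin{definition}[Maximal fixed charts]\label{def:trace}
Let $E,X$ be ergodic, and let $A$ be a Markov intertwiner on $L^1(X)$ with self-joining $\lambda$. For a chart $\pi$ of $X$, define events of $(\bar X\times\bar X,\bar\lambda)$ by
\begin{align*}
\Delta_\pi&:=\{(x,x'):\pi(x)=\pi(x')\},\\
M_\pi&:=\Delta_\pi\setminus\bigvee\{\Delta_{\pi'}:\pi'\text{ is a chart of $X$ that is not finite over }\pi\}.
\end{align*}
Here $\pi'$ may have any target. Put
\[
\tau_E(A):=\bar\lambda\Bigl(\bigvee\{M_\pi:\pi\text{ is a chart of $X$ with target }E\}\Bigr).
\]
\end{definition}

\begin{theorem}[Trace theorem]\label{thm:trace}
Let $E,X,Y$ be ergodic systems.
\begin{enumerate}[label=(\alph*)]
\item $\tau_E$ extends to a linear functional on the intertwiners of $L^1(X)$.
\item $\tau_E(BA)=\tau_E(AB)$ for all intertwiners $A:L^1(X)\to L^1(Y)$ and $B:L^1(Y)\to L^1(X)$.
\item $\tau_E(\id_{L^1(E)})=1$. If $\tau_E(\id_{L^1(Y)})\ne0$, then $E$ and $Y$ are commensurable.
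\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: linearity.}
Let $\lambda=t\lambda_1+(1-t)\lambda_2$ with $0<t<1$. Then $\bar\lambda=t\bar\lambda_1+(1-t)\bar\lambda_2$, so $\bar\lambda_i\ll\bar\lambda$. A set that represents the event of Definition~\ref{def:trace} for $\bar\lambda$ therefore represents it for $\bar\lambda_1$ and $\bar\lambda_2$ too. Thus $\tau_E$ is affine.

Suppose $\sum_ic_iA_i=0$ with $A_i$ Markov. Taking real and imaginary parts, we may assume that the $c_i$ are real. Evaluation at $\One$ gives $\sum_ic_i=0$, and affinity then gives $\sum_ic_i\tau_E(A_i)=0$. With Lemma~\ref{lem:markov} this proves (a). It also reduces (b) to Markov intertwiners $A,B$. Let $\alpha$ on $X\times Y$ and $\beta$ on $Y\times X$ be their joinings.

\step{Step 2: one measure algebra for both products.}
We define two measures on $(\bar X\times\bar Y)\times(\bar Y\times\bar X)$, whose coordinates we write as $(x,y;y',x')$.
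\begin{itemize}
\item For $\PP_1$, glue $\alpha$ and $\beta$ conditionally independently along $Y$, lift the resulting triple to $(x,y,x')$, and put $y'=y$.
\item For $\PP_2$, glue $\beta$ and $\alpha$ conditionally independently along $X$, lift the resulting triple to $(y',x,y)$, and put $x'=x$.
\end{itemize}
Under both measures the two halves have laws $\bar\alpha$ and $\bar\beta$. Under $\PP_1$ the law of $(x,x')$ is the lifted joining of $BA$. Under $\PP_2$ the law of $(y',y)$ is the lifted joining of $AB$.

Let $\mathcal I_\alpha$ and $\mathcal I_\beta$ be the $\sigma$-algebras of invariant events of the two halves. Under $\PP_1$ the halves are conditionally independent given $y$. An invariant event has constant conditional probability given $y$, because $\bar Y$ is ergodic. Hence $\PP_1$ agrees with $\bar\alpha\otimes\bar\beta$ on $\mathcal I_\alpha\otimes\mathcal I_\beta$. The same argument with $\bar X$ applies to $\PP_2$. So
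\begin{equation}\label{eq:same}
\PP_1=\PP_2\quad\text{on }\mathcal I_\alpha\otimes\mathcal I_\beta .
\end{equation}
For charts $\pi$ of $X$ and $g$ of $Y$ with the same target, put
\[
D_{\pi,g}:=\{\pi(x)=g(y)\}\cap\{g(y')=\pi(x')\}\in\mathcal I_\alpha\otimes\mathcal I_\beta .
\]

\step{Step 3: a fixed chart passes through the middle system.}
We claim that
\begin{equation}\label{eq:through}
\begin{aligned}
\Delta_\pi&=\{\pi(x)=\pi(x')\}=\bigvee\nolimits_gD_{\pi,g}&&\text{modulo }\PP_1,\\
\Delta_g&=\{g(y')=g(y)\}=\bigvee\nolimits_\pi D_{\pi,g}&&\text{modulo }\PP_2 .
\end{aligned}
\end{equation}
By symmetry it suffices to prove the first line. The inclusion $\supseteq$ holds because $y=y'$.

Let $E'$ be the target of $\pi$, and let $\kappa$ be the law of $(\pi(x),\pr(y))$. It is a joining of $E'$ and $Y$. Given $\pr(y)$, the variables $\pi(x)$ and $\pi(x')$ are independent. So on $\Delta_\pi$ their common value is almost surely an atom of $\kappa_{\pr(y)}$. By Lemma~\ref{lem:atoms}, the atoms form countably many ergodic finite extensions of $Y$, each with a factor map to $E'$. Lemma~\ref{lem:cover}(b) then provides countably many charts $g$ of $Y$ with target $E'$ whose values $g(y)$ list all atoms of $\kappa_{\pr(y)}$. Almost every point of $\Delta_\pi$ thus lies in one of the corresponding sets $D_{\pi,g}$.

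By \eqref{eq:same} and \eqref{eq:through}, all events used to define $\tau_E(BA)$ and $\tau_E(AB)$ may be regarded as elements of the single measure algebra of $\mathcal I_\alpha\otimes\mathcal I_\beta$.

\step{Step 4: maximality is transported.}
Fix charts $\pi,g$ with target $E$. By \eqref{eq:through},
\[
D_{\pi,g}\setminus M_\pi=\bigvee\{D_{\pi,g}\cap D_{\pi',g'}:\pi'\text{ is not finite over }\pi\},
\]
where $(\pi',g')$ runs through pairs of charts with a common target. The same formula holds for $D_{\pi,g}\setminus M_g$, with the condition that $g'$ is not finite over $g$.

Suppose $D_{\pi,g}\cap D_{\pi',g'}$ is non-null. Then the invariant event
\[
\{\pi(x)=g(y),\ \pi'(x)=g'(y)\}
\]
has positive $\bar\alpha$-measure. Conditioning on it changes neither the law of $x$ nor that of $y$. Hence $(\pi,\pi')$ and $(g,g')$ have the same law, and $\pi'$ is finite over $\pi$ exactly when $g'$ is finite over $g$. The two suprema therefore have the same non-null terms, and
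\[
D_{\pi,g}\cap M_\pi=D_{\pi,g}\cap M_g .
\]
Take the supremum over all $\pi,g$ with target $E$. Since $M_\pi\subseteq\Delta_\pi$ and $M_g\subseteq\Delta_g$, formula \eqref{eq:through} gives $\bigvee_\pi M_\pi=\bigvee_gM_g$. This proves (b).

\step{Step 5: the identity operator.}
For the diagonal joining of $Y$, the event $\Delta_{\pr}$ has full measure. Every chart is finite over $\pr$, so $M_{\pr}$ has full measure as well. Taking $Y=E$ gives $\tau_E(\id_{L^1(E)})=1$.

If $\tau_E(\id_{L^1(Y)})\ne0$, then $M_g$ is non-null for some chart $g$ of $Y$ with target $E$. The chart $\pr$ must be finite over $g$, since otherwise the full event $\Delta_{\pr}$ would have been removed from $M_g$. Also $g$ is finite over $\pr$. The law of $(g,\pr)$ is thus an ergodic joining of $E$ and $Y$ that is finite over both.
\end{proof}

\begin{theorem}[$L^1$ similarity forces a common finite extension]\label{thm:L1}
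Let $X$ and $Y$ be ergodic probability-preserving actions of a countable group on standard probability spaces. If $X\sim_1Y$, then $X$ and $Y$ are commensurable. The same holds if they are similar on $L^\infty$ through a weak$^*$ continuous operator.
\end{theorem}

\begin{proof}
Let $U:L^1(X)\to L^1(Y)$ be an invertible intertwiner. Theorem~\ref{thm:trace} with $E=X$ gives
\[
\tau_X(\id_{L^1(Y)})=\tau_X(UU^{-1})=\tau_X(U^{-1}U)=1,
\]
so $X$ and $Y$ are commensurable. In the second case, apply this to the preadjoint.
\end{proof}

\subsection{The Finite Extension Is Needed}

Let $\Gamma=\Z$, and let $C$ be Chacon's system, with transformation $T$. It is weakly mixing and has minimal self-joinings of all orders \cite{dJRS80}: in an ergodic joining of finitely many copies of $C$, the coordinates split into independent classes, and coordinates in one class differ by powers of $T$. The next example transfers Sunada's construction of isospectral manifolds \cite{Sun85}, using Gassmann's pair of subgroups.

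\begin{proposition}[Similar but not isomorphic]\label{prop:sunada}
There are non-isomorphic weakly mixing automorphisms that are similar on $L^p$ for all $1\le p\le\infty$.
\end{proposition}

\begin{proof}
Let $\Sym_6$ permute the coordinates of $C^6$, and put
\[
P_1=\langle(12)(34),(13)(24)\rangle,\qquad P_2=\langle(12)(34),(12)(56)\rangle .
\]
Each group consists of the identity and three double transpositions. So the idempotents $e_i=\frac14\sum_{h\in P_i}h$ have equal rank in every irreducible representation, and are conjugate by a unit of $\mathbb C[\Sym_6]$. That unit gives an invertible intertwiner between the spaces $L^p(C^6/P_i)=e_iL^p(C^6)$.

An isomorphism of the two quotients would lift to an ergodic joining $(x,x')$ of two copies of $C^6$ with finite fibres. By minimal self-joinings, $x_i'=T^{n_i}x_{\sigma(i)}$ for a permutation $\sigma$. The $P_2$-orbit of $x'$ depends only on the $P_1$-orbit of $x$, and the coordinates of $x$ lie almost surely on different $T$-orbits. Hence $\sigma^{-1}P_1\sigma=P_2$. This is impossible, because $P_1$ fixes a letter and $P_2$ does not.
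\end{proof}

\section{The Reflexive Range: Mutual Factors And Finite Fibres}\label{sec:reflexive}

Two systems are \emph{weakly isomorphic} if each is a factor of the other.

\begin{proposition}[Weak isomorphism implies similarity]\label{prop:SB}
If $X$ and $Y$ are weakly isomorphic, then $X\sim_pY$ for every $1<p<\infty$.
\end{proposition}

\begin{proof}
Let $a:X\to Y$ and $b:Y\to X$ be factor maps. Put $\theta=b\circ a$ and $Jf=f\circ\theta$. Define decreasing invariant $\sigma$-algebras on $X$ by
\[
\mathcal F_0=\mathcal B_X,\qquad\mathcal F_1=a^{-1}\mathcal B_Y,\qquad\mathcal F_{n+2}=\theta^{-1}\mathcal F_n .
\]
Their conditional expectations satisfy $J\E_n=\E_{n+2}J$. Martingale differences are unconditional in $L^p$ \cite{Bur66}, so the series
\[
Q=\sum_{k\ge0}(\E_{2k}-\E_{2k+1}),\qquad Q'=\sum_{k\ge1}(\E_{2k}-\E_{2k+1})
\]
converge strongly to equivariant projections.

We have $JQ=Q'J$ and $\ran Q'\subseteq L^p(\mathcal F_2)=\ran J$. Hence $J$ maps $\ran Q$ isometrically onto $\ran Q'$. Moreover $\E_1=Q'+(\id-Q)$, and the two summands annihilate each other. Equivariantly, therefore,
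\[
L^p(X)=\ran Q\oplus\ker Q\ \cong\ \ran Q'\oplus\ker Q=L^p(\mathcal F_1)\cong L^p(Y).\qedhere
\]
\end{proof}

\begin{corollary}[Entropy seen on $L^1$ and lost in the reflexive range]\label{cor:SL3}
Let $X,Y$ be nontrivial finite-alphabet Bernoulli shifts of $\Gamma=\mathrm{SL}_3(\Z)$. Then $X\sim_pY$ for every $1<p<\infty$, while $X\sim_1Y$ holds if and only if their base entropies are equal.
\end{corollary}

\begin{proof}
Over a group with a nonabelian free subgroup, all nontrivial Bernoulli shifts are weakly isomorphic \cite{Bow11}. So Proposition~\ref{prop:SB} gives the first claim. Bernoulli shifts with equal base entropy are isomorphic \cite{Sew22}.

Suppose $X\sim_1Y$, and let $W$ be a common ergodic finite extension, given by Theorem~\ref{thm:L1}. For a Bernoulli shift of an infinite Kazhdan group, every cocycle into a finite group is cohomologous to a homomorphism \cite{Pop07}. Thus $W$ is the product of $X$ with a finite $\Gamma$-set, and also the product of $Y$ with one. Let $\Gamma_0$ be a finite-index subgroup acting trivially on both sets.

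The $\Gamma_0$-ergodic components of $W$ are copies of $X$, and also copies of $Y$. So $X$ and $Y$ are isomorphic over $\Gamma_0$. Both restrictions are Bernoulli shifts, with base entropy multiplied by $[\Gamma:\Gamma_0]$. The group $\Gamma_0$ is residually finite, hence sofic, so base entropy is an isomorphism invariant \cite{Bow10}.
\end{proof}

For the calibration family we also need the following one-sided tool.

\begin{lemma}[Finite fibres on one side]\label{lem:onesided}
Let $T,S$ be ergodic automorphisms of $X,Y$, and let $1<p<\infty$, $p\ne2$. If $X\sim_pY$, then some ergodic joining of $X$ and $Y$ is finite over $Y$.
\end{lemma}

\begin{proof}
Passing to adjoints, we may assume $p>2$. Put $q=p/2$, and choose an intertwiner $U:L^p(X)\to L^p(Y)$ with $a\|f\|_p\le\|Uf\|_p\le b\|f\|_p$ and $a>0$. Apply this to $\sum_j\zeta_jf_j$, with independent standard complex Gaussians $\zeta_j$, and average the $p$-th powers. The result is
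\begin{equation}\label{eq:MZ}
a^2\Bigl\|\sum_j|f_j|^2\Bigr\|_q\le\Bigl\|\sum_j|Uf_j|^2\Bigr\|_q\le b^2\Bigl\|\sum_j|f_j|^2\Bigr\|_q .
\end{equation}
Let $\mathcal P_n$ be refining finite Borel partitions of $X$ that separate points, with conditional expectations $\E_n$. Define positive operators $L^q(X)\to L^q(Y)$ by
\[
\Lambda_ng=\sum_{c\in\mathcal P_n,\ \mu(c)>0}(\E_ng)|_c\,|U\One_c|^2 .
\]
Write $\Lambda^{(k)}=\K_S^k\Lambda\K_T^{-k}$ and $\E_n^{(k)}=\K_T^k\E_n\K_T^{-k}$. For $g\ge0$ and finitely many weights $t_{n,k}\ge0$, inequality \eqref{eq:MZ} gives
\begin{equation}\label{eq:convex}
a^2\Bigl\|\sum t_{n,k}\E^{(k)}_ng\Bigr\|_q\le\Bigl\|\sum t_{n,k}\Lambda_n^{(k)}g\Bigr\|_q\le b^2\Bigl\|\sum t_{n,k}\E^{(k)}_ng\Bigr\|_q .
\end{equation}
In particular $\|\Lambda_n\|\le b^2$, so a subsequence has a weak operator limit $\Lambda_\infty$.

For each $k$ we have $\E_n^{(k)}g\to g$ in norm. Mazur's lemma and \eqref{eq:convex} therefore give $\|\Lambda'g\|_q\ge a^2\|g\|_q$ for all $g\ge0$ and every convex combination $\Lambda'$ of the operators $\Lambda_\infty^{(k)}$. By Mazur's lemma again, the bound passes to a weak operator cluster point $\Lambda$ of the averages $\frac1N\sum_{0\le k<N}\Lambda_\infty^{(k)}$.

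The operator $\Lambda$ is a positive intertwiner. By Lemma~\ref{lem:markov}, $\Lambda g(y)=t\int g\,d\kappa_y$ for a joining $\kappa$ and some $t>0$. Summing the lower bound over the cells of $\mathcal P_n$ yields
\[
a^p\le t^q\int\sum_{c\in\mathcal P_n}\kappa_y(c)^q\,d\nu(y)\le t^q\int\max_{c\in\mathcal P_n}\kappa_y(c)^{q-1}\,d\nu(y).
\]
The last integrand tends to zero whenever $\kappa_y$ has no atoms. So the set of atoms is non-null, and Lemma~\ref{lem:atoms} applies.
\end{proof}

\section{Graph Calibration Families}\label{sec:family}

From now on $\Gamma=\Z$. We turn graphs into binary codes and codes into automorphisms, and then recover the graphs from intertwiners.

\subsection{Systems Built From Codes}

Choose a measurable $\phi:C\to\{\pm1\}$ for which the skew product $(w,\epsilon)\mapsto(Tw,\phi(w)\epsilon)$ on $\widetilde C=C\times\{\pm1\}$ is weakly mixing. A generic $\phi$ has this property \cite{JP72}.

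A weakly mixing group extension of a system with minimal self-joinings is simple \cite{dJR87}. This means that in an ergodic joining of finitely many copies of $\widetilde C$, the coordinates split into independent classes, and coordinates in one class differ by automorphisms of the system $\widetilde C$. By taking finite marginals, the same holds for countably many copies.

Every automorphism $c$ of the system $\widetilde C$ commutes with the \emph{flip} $(w,\epsilon)\mapsto(w,-\epsilon)$. Indeed, the $C$-coordinates of $z$ and $c(z)$ form an ergodic self-joining of $C$ with finite fibres, so they differ by a power of $T$. Hence $c$ maps two-point fibres bijectively to two-point fibres.

\begin{definition}[Code systems]
Let $I$ be countably infinite. Its finite subsets form an $\mathbb F_2$-vector space under symmetric difference. A \emph{code} is a subspace $V$, its elements are \emph{words}, and the cardinality of a word is its \emph{weight}. On $\widetilde C^I$, with coordinates $(w_i,\epsilon_i)_{i\in I}$ and product transformation again denoted by $T$, put
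\[
\chi_s=\prod_{i\in s}\epsilon_i,\qquad\phi_s(w)=\prod_{i\in s}\phi(w_i),\qquad\text{so that}\quad\chi_s\circ T=\phi_s\chi_s .
\]
Let $X_V$ be the factor generated by $w\in C^I$ and the functions $\chi_s$, $s\in V$. It is weakly mixing. Given codes $V,V'$ and a bijection $\sigma$ between two subsets of $I$, define the subspace
\[
V_\sigma:=\{s\in V:s\subseteq\dom\sigma,\ \sigma(s)\in V'\},
\]
and define $V'_{\sigma^{-1}}\subseteq V'$ symmetrically.
\end{definition}

\begin{lemma}[Joinings of code systems]\label{lem:codejoin}
For every ergodic joining $\lambda$ of $X_V$ and $X_{V'}$ there is a partial bijection $\sigma$ of $I$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\E_\lambda[h(w)\chi_s\mid X_{V'}]=0$ for all $s\in V\setminus V_\sigma$ and $h\in L^\infty(C^I)$.
\item If $\lambda$ is finite over $X_{V'}$, then $V_\sigma$ has finite index in $V$.
\end{enumerate}
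The same statements hold for $\sigma^{-1}$ with the two sides exchanged.
\end{lemma}

\begin{proof}
Lift $\lambda$ to an ergodic joining $(z,z')$ of two copies of $\widetilde C^I$. Coordinates on one side are independent, so each class contains at most one coordinate from each side. The two-element classes $\{z_i,z'_{\sigma(i)}\}$ define $\sigma$. Flipping all coordinates in any collection of classes preserves the lifted joining.

Let $s\in V\setminus V_\sigma$. If some $i\in s$ lies outside $\dom\sigma$, flip $z_i$. Otherwise $\sigma(s)\notin V'$, and by linear algebra there is a set $L\subseteq I$ that meets every word of $V'$ in an even number of points and $\sigma(s)$ in an odd number. In that case flip $z_j'$ for $j\in L$ and $z_i$ for $i\in\sigma^{-1}(L)$. Either symmetry fixes the $X_{V'}$-coordinate and changes the sign of $h(w)\chi_s$. This proves (a).

Suppose the fibre measures $\lambda_y$ have $n$ atoms. If $s_1,\dots,s_m$ lie in different cosets of $V_\sigma$, then (a) and $\chi_{s_i}\chi_{s_j}=\chi_{s_i+s_j}$ show that the $\chi_{s_i}$ are orthonormal in almost every $L^2(\lambda_y)$. So $m\le n$, which proves (b).
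\end{proof}

\subsection{Intertwiners On \texorpdfstring{$L^\infty$}{Loo}}

An intertwiner on $L^\infty$ need not come from joinings. We restrict it to a separable algebra on which it does. The algebra is provided by a theorem of Kochergin \cite{Koc76}, and we include a proof of the case we use.

\begin{lemma}[Continuous representatives]\label{lem:kochergin}
Let $T$ be a homeomorphism of a compact metric space with an ergodic probability measure $\mu$, and let $u$ be real, bounded and measurable. There is a real measurable $g$ such that $u+g\circ T-g$ agrees almost everywhere with a continuous function.
\end{lemma}

\begin{proof}
Let $0<\delta<1$, and let $v\ge0$ satisfy $\|v\|_1\le\delta^2$. The function $g=\sup_{n\ge0}\sum_{0\le j<n}(v\circ T^j-\delta)$ is finite almost everywhere, and $g=\max(0,v-\delta+g\circ T)$. Hence $0\le v+g\circ T-g\le\delta$. The maximal ergodic theorem gives $\mu(g\ne0)\le\|v\|_1/\delta$. Treating positive and negative parts separately, we obtain for every real $v$ with $\|v\|_1\le\delta^2$ a function $g$ with $|v+g\circ T-g|\le\delta$ and $\mu(g\neq0)\le\delta$.

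Put $u_0=u$. Given $u_k$, choose a continuous $c_k$ with $\sup|c_k|\le\|u_k\|_\infty$ and $\|u_k-c_k\|_1\le4^{-k-1}$. Let $g_k$ be the function just constructed for $v=u_k-c_k$ and $\delta=2^{-k-1}$, and put $u_{k+1}=u_k-c_k+g_k\circ T-g_k$. The series $\sum_kc_k$ converges uniformly. By the Borel--Cantelli lemma, $g=\sum_kg_k$ is almost everywhere a finite sum. Finally $u+g\circ T-g=\sum_kc_k$.
\end{proof}

\begin{proposition}[Finite index from $L^\infty$]\label{prop:Linfty}
Let $U:L^\infty(X_V)\to L^\infty(X_{V'})$ be an intertwiner with $\|Uf\|_\infty\ge a\|f\|_\infty$ for some $a>0$. Then $V_\sigma$ has finite index in $V$ for some partial bijection $\sigma$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a compact model.}
By the Jewett--Krieger theorem, identify $C^I$ with a uniquely ergodic homeomorphism of a compact metric space $W$. For $s\in V$, Lemma~\ref{lem:kochergin} applied to an argument of $\phi_s$ gives a function $f_s=e^{ig_s(w)}\chi_s$ with $f_s\circ T=\psi_s(w)f_s$, where $\psi_s:W\to\T$ is continuous. Put
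\[
M=W\times\T^V,\qquad R(w,t)=\bigl(Tw,(\psi_s(w)t_s)_s\bigr),\qquad\Phi=\bigl(w,(f_s)_s\bigr):X_V\to M .
\]
The map $\Phi$ is an isomorphism from $X_V$ onto $(M,R,\Phi_*\mu)$.

Translations by $\T^V$ commute with $R$. Averaging any $R$-invariant probability measure over them gives the product of the unique invariant measure on $W$ with Haar measure. By uniqueness of the ergodic decomposition, every ergodic measure of $R$ is a translate of $\Phi_*\mu$.

\step{Step 2: a mixture of joinings.}
Write $(Y,\nu,S)$ for $X_{V'}$. The space of continuous functions on $M$ is separable. So there is a measurable family of complex measures $\eta_y$ on $M$, of norm at most $\|U\|$, with $U(f\circ\Phi)(y)=\int f\,d\eta_y$ for continuous $f$. The measure $\eta=\int\eta_y\otimes\delta_y\,d\nu(y)$ is invariant under $R\times S$. Hence so are $|\eta|$ and $d\eta/d|\eta|$. The ergodic decomposition of $|\eta|$ gives
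\[
\eta=\int\theta(\lambda)\,\lambda\,dm(\lambda),\qquad|\theta|=1,
\]
where $m$ is a finite positive measure on the ergodic probability measures of $R\times S$.

The $Y$-marginal of $|\eta|$ is a multiple of the ergodic measure $\nu$. So almost every $\lambda$ has $Y$-marginal $\nu$. By Step~1, a translation turns such a $\lambda$ into an ergodic joining of $X_V$ and $Y$, and it multiplies each $t_s$ by a constant. Put
\[
N_s=\{\lambda:\E_\lambda[t_s\mid Y]\ne0\}.
\]
By Lemma~\ref{lem:codejoin}(a), for almost every $\lambda$ the set $\{s:\lambda\in N_s\}$ is contained in some $V_\sigma$.

\step{Step 3: counting words.}
For bounded $h$ on $Y$,
\[
\Bigl|\int(Uf_s)\,h\,d\nu\Bigr|=\Bigl|\int\theta(\lambda)\int t_s\,h\,d\lambda\,dm(\lambda)\Bigr|\le m(N_s)\|h\|_1 .
\]
Thus $m(N_s)\ge\|Uf_s\|_\infty\ge a$ for every $s\in V$. Let $V^{(k)}$ be finite subspaces increasing to $V$. Averaging over $s\in V^{(k)}$ gives
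\[
a\le\int\frac{\#\{s\in V^{(k)}:\lambda\in N_s\}}{\#V^{(k)}}\,dm(\lambda).
\]
If $V_\sigma$ has infinite index, then $\#(V^{(k)}\cap V_\sigma)/\#V^{(k)}\to0$. If this were so for every $\sigma$, dominated convergence would give $a\le0$.
\end{proof}

\subsection{Coding And Decoding Graphs}

A graph on $\N$ is a point of the Cantor space $2^{[\N]^2}$, with one bit for each pair of vertices. We say that $G$ \emph{embeds} in $H$ if some injection of the vertices maps edges to edges.

\begin{definition}[Graph codes]\label{def:graphcode}
Fix a graph $G_{\mathrm{fin}}$ consisting of countably infinitely many copies of every finite connected graph. Let $N$ consist of the vertices of $G_{\mathrm{fin}}$, the set $\N\times\N$, and two spare vertices for each $(k,\{u,v\})\in\N\times[\N]^2$. For a graph $G$ on $\N$, let $G^*$ be the graph on $N$ with the edges of $G_{\mathrm{fin}}$ and one further edge for each $(k,\{u,v\})$. That edge joins $(k,u)$ to $(k,v)$ if $\{u,v\}\in G$, and joins the two spare vertices otherwise. Put
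\[
I=N\sqcup\bigl([N]^2\times\{1,\dots,5\}\bigr),\qquad s_e=e\cup\bigl(\{e\}\times\{1,\dots,5\}\bigr)\quad(e\in[N]^2),
\]
and let $V(G)$ be the span of the linearly independent words $s_e$, where $e$ runs through the edges of $G^*$.
\end{definition}

If $G$ is connected, then $G^*$ consists of infinitely many copies $G_k$ of $G$ and infinitely many copies of each finite connected graph. A sum of $r$ different words $s_e$ has weight at least $5r$. So in any graph code:
\begin{itemize}
\item the words of weight $7$ are the words $s_e$;
\item the words of weight $12$ are the sums $s_e+s_f$ over two adjacent edges;
\item the words of weight $14$ are the sums $s_e+s_f$ over two disjoint edges.
\end{itemize}

\begin{lemma}[Decoding up to finite index]\label{lem:decode}
Let $G,H$ be connected graphs on $\N$, let $V=V(G)$ and $V'=V(H)$, and let $\sigma$ be a partial bijection of $I$.
\begin{enumerate}[label=(\alph*)]
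\item If $V_\sigma$ has finite index in $V$, then $G$ embeds in $H$.
\item If, in addition, $V'_{\sigma^{-1}}$ has finite index in $V'$, then $G\cong H$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a):}
Call an edge $e$ of $G^*$ \emph{good} if $s_e\in V_\sigma$, and \emph{bad} otherwise. For a good edge, $\sigma(s_e)$ has weight $7$, so it equals $s_{e'}$ for an edge $e'$ of $H^*$.

Suppose there were infinitely many pairwise disjoint bad edges. Three of them, $e_1,e_2,e_3$, would have words in one coset of $V_\sigma$. The sets $t_i=\sigma(s_{e_i})$ are then defined and pairwise disjoint, and their pairwise sums are words of $V'$ of weight $14$. These three sums add up to zero. Hence
\[
t_1+t_2=s_a+s_b,\qquad t_1+t_3=s_a+s_c,\qquad t_2+t_3=s_b+s_c
\]
for pairwise disjoint edges $a,b,c$ of $H^*$. Intersecting the first two words gives $t_1=s_a$. So $e_1$ is good, a contradiction.

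It follows that a finite set of vertices meets all bad edges. Thus all but finitely many copies $G_k$ have only good edges, and we consider only these copies. Put $I_k=\bigcup_{e\in G_k}s_e$. The sets $I_k$ are pairwise disjoint.

Define a map $\rho$ on the vertices of $G_k$. If $u$ has degree at least two, then $\sigma(u)$ lies in two different words $s_{e'}$, so it is a vertex; put $\rho(u)=\sigma(u)$. If $u$ is a leaf with edge $e=\{u,v\}$, then $v$ is not a leaf; let $\rho(u)$ be the end of $e'$ other than $\sigma(v)$. In this case $\rho(u)\in\sigma(s_e\setminus\{v\})$, and $s_e\setminus\{v\}$ meets the word of no other edge of $G^*$. So $\rho$ is injective, takes values in $\sigma(I_k)$, and maps each edge $e$ to $e'$. Its image is connected and infinite, and hence lies in a copy of $H$.

\smallskip\noindent\textbf{(b):}
Define good and bad edges of $H^*$ by means of $\sigma^{-1}$. As above, a finite set $L$ of vertices meets all bad edges of $H^*$. The images $\rho(G_k)$ are pairwise disjoint, so all but finitely many avoid $L$.

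Suppose that infinitely many of these images are met by a bad edge $f_k$. The other end of $f_k$ lies in $L$. We can then find $k\ne l$ such that $f_k,f_l$ have the same end in $L$ and $s_{f_k}+s_{f_l}\in V'_{\sigma^{-1}}$. The word $\sigma^{-1}(s_{f_k}+s_{f_l})\in V$ has weight $12$, so it comes from two adjacent edges of $G^*$. But it meets both $I_k$ and $I_l$, which is impossible.

So for some $k$, every edge $f$ of $H^*$ that meets $\rho(G_k)$ is good. For such an edge, $\sigma^{-1}(s_f)=s_e$ for an edge $e$ of $G^*$. Since $s_e$ meets $I_k$, the edge $e$ belongs to $G_k$, and $f=\rho(e)$. Thus $\rho$ is an isomorphism onto an entire infinite component of $H^*$.
\end{proof}

\begin{theorem}[Graph calibration family]\label{thm:family}
There are a Cantor space $\X$, a Borel probability measure $\omega$ of full support on $\X$, and weakly mixing $\omega$-preserving homeomorphisms $F_G$, indexed by the graphs on $\N$, with the following properties. The map $G\mapsto F_G$ is continuous for the uniform topology. For each $x\in\X$, the point $F_G(x)$ depends on at most one bit of $G$. For connected $G$ and $H$:
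\begin{enumerate}[label=(\alph*)]
\item $\K_{F_G}$ and $\K_{F_H}$ are unitarily equivalent on $L^2$.
\item $F_G\sim_1F_H$ holds if and only if $F_G,F_H$ are commensurable, if and only if they are isomorphic, if and only if $G\cong H$.
\item For $1<p<\infty$, $p\ne2$, the relation $F_G\sim_pF_H$ holds if and only if $F_G,F_H$ are weakly isomorphic, if and only if $G$ and $H$ embed in each other.
\item If $G\cong H$, then $F_G\sim_\infty F_H$. If $F_G\sim_\infty F_H$, then $G$ and $H$ embed in each other.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: realizing $X_{V(G)}$ on one Cantor space.}
Definition~\ref{def:graphcode} lists the edges of $G^*$ as $e_j(G)$, $j\in\N$, where $e_j(G)$ is determined by a single bit $b_j(G)$ of $G$. The words $s_{e_j(G)}$ are a basis of $V(G)$. So $X_{V(G)}$ is the skew product on $C^I\times\{\pm1\}^\N$, with product measure, whose $j$-th cocycle is $\phi_{s_{e_j(G)}}$.

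Choose disjoint sets $D_j\subseteq C^I$ of positive measure. Every cocycle $\varphi:C^I\to\{\pm1\}$ is cohomologous to one that equals $1$ outside $D_j$. Indeed, let $r(w)\ge0$ be the first entrance time to $D_j$, put $h(w)=\prod_{0\le n<r(w)}\varphi(T^nw)$, and take $\varphi\cdot(h\circ T)/h$. Modify the two possible $j$-th cocycles in this way, and call the results $\varphi_{j,0}$ and $\varphi_{j,1}$.

Take a countable, dense, invariant subalgebra of the measure algebra of $C^I$ that contains all sets $\{\varphi_{j,b}=-1\}$. Its Stone space $W_0$ is a Cantor model of $C^I$ with a measure of full support. On $W_0$ these sets are clopen, and they are disjoint for different $j$. Put $\X=W_0\times\{\pm1\}^\N$, with the product measure $\omega$, and
\[
F_G(w,\epsilon)=\bigl(Tw,(\varphi_{j,b_j(G)}(w)\,\epsilon_j)_j\bigr).
\]
This homeomorphism is isomorphic to $X_{V(G)}$. Its $j$-th sign coordinate depends on $G$ only through $b_j(G)$, which gives continuity in $G$. For fixed $w$, all indices $j$ but at most one satisfy $\varphi_{j,0}(w)=\varphi_{j,1}(w)=1$. This gives the one-bit property.

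\step{Step 2: the case $p=2$.}
We have $L^2(X_{V(G)})=\bigoplus_{s\in V(G)}L^2(C^I)\chi_s$. Permuting $I$ shows that the Koopman operator on a summand depends, up to unitary equivalence, only on the weight of $s$. Every finite graph occurs infinitely often in $G_{\mathrm{fin}}$. So a nonzero weight that occurs in one graph code occurs infinitely often in all of them. This proves (a).

\step{Step 3: from graphs to operators.}
An embedding of $G$ in $H$ gives one of $G^*$ in $H^*$, and hence an injection $\sigma:I\to I$ with $\sigma(V(G))\subseteq V(H)$. The map $z\mapsto z\circ\sigma$ on $\widetilde C^I$ induces a factor map $X_{V(H)}\to X_{V(G)}$. If $G\cong H$, we can take $\sigma$ bijective with $\sigma(V(G))=V(H)$, and the factor map is an isomorphism. Isomorphic systems are commensurable and are similar on every $L^p$. If $G$ and $H$ embed in each other, the systems are weakly isomorphic, and Proposition~\ref{prop:SB} applies.

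\step{Step 4: from operators to graphs.}
If $F_G\sim_1F_H$, the systems are commensurable by Theorem~\ref{thm:L1}. If they are commensurable, one ergodic joining is finite over both sides. Lemma~\ref{lem:codejoin}(b) then gives a single $\sigma$ satisfying both hypotheses of Lemma~\ref{lem:decode}, so $G\cong H$. This completes (b).

Let $F_G\sim_pF_H$ with $1<p\le\infty$, $p\ne2$. Then some $V(G)_\sigma$ has finite index: for $p<\infty$ by Lemmas~\ref{lem:onesided} and~\ref{lem:codejoin}(b), and for $p=\infty$ by Proposition~\ref{prop:Linfty}. By Lemma~\ref{lem:decode}(a), $G$ embeds in $H$. Exchanging $G$ and $H$ completes (c) and (d).
\end{proof}

\begin{remark}[Theorem~\ref{thm:L1} is an endpoint phenomenon]\label{rem:fails}
Let $G$ be the complete graph on $\N$, and let $H$ be $G$ with one edge removed. Then $F_G$ and $F_H$ are weakly isomorphic and are similar on every $L^p$ with $1<p<\infty$, but they are not commensurable. On $L^1$, each of the two Koopman operators is isometrically conjugate to a direct summand of the other, and still they are not similar.
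\end{remark}

\section{Non-Borel Similarity And Infinite SCI}\label{sec:SCI}

Let $\mathcal H$ be the Polish group of $\omega$-preserving homeomorphisms of the space $\X$ from Theorem~\ref{thm:family}, with the uniform topology.

\begin{definition}[The similarity problem]
The problem $\mathcal P_p^{\mathrm{sim}}$ has inputs $(F,F')\in\mathcal H^2$. Its output, in the discrete space $\{0,1\}$, is $1$ exactly when $F\sim_pF'$. A query returns the exact value $F(x)$ or $F'(x)$ at a point $x\in\X$. A \emph{general algorithm} assigns to each input an output and a finite set of queries, in such a way that any other input with the same answers receives the same output and the same query set. The index $\SCIG$ is the least $k$ for which the problem is a $k$-fold iterated pointwise limit of general algorithms. It is $\infty$ if there is no such $k$.
\end{definition}

The next lemma uses the device, familiar from \cite{FRW11}, of replacing a tree by a tree of groups of involutions.

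\begin{lemma}[No Borel relation in between]\label{lem:between}
No Borel set of pairs of connected graphs on $\N$ contains all isomorphic pairs and consists only of pairs that embed in each other.
\end{lemma}

\begin{proof}
Let $S\subseteq\N^{<\N}$ be a tree containing all sequences of length at most one. Among these trees, the ones with an infinite branch form a non-Borel set \cite[Sec.~27.A]{Kec95}. Let $A_n$ be the $\mathbb F_2$-space with basis $S\cap\N^n$, and let $d:A_{n+1}\to A_n$ extend the parent map linearly. Join each $a\in A_{n+1}$ to $da$. This makes $\bigsqcup_nA_n$ a forest with two infinite components, $G_S$ and $H_S$, rooted at the zero and the nonzero element of $A_0$. Listing the vertices in a fixed order makes them graphs on $\N$ that are Borel functions of $S$.

If $S$ has a branch $b$, then adding $b|_n$ on each $A_n$ is an isomorphism $G_S\to H_S$.

Conversely, suppose $G_S$ embeds in $H_S$. The zero vectors form a ray in $G_S$, so $H_S$ contains a ray. Hence there are $a_n\in A_n$ with $a_0\neq0$ and $da_{n+1}=a_n$. Every node in the support of $a_n$ has a child in the support of $a_{n+1}$, so $S$ has a branch.

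A Borel set as in the statement would therefore pull back to the set of trees with a branch.
\end{proof}

An analytic equivalence relation is \emph{complete} if every analytic equivalence relation on a Polish space is its pullback under a Borel map.

\begin{theorem}[Complexity of Koopman similarity]\label{thm:SCI}
Let $p\in[1,\infty]\setminus\{2\}$.
\begin{enumerate}[label=(\alph*)]
\item The relation $\sim_p$ is not Borel in $\mathcal H^2$, and $\SCIG(\mathcal P_p^{\mathrm{sim}})=\infty$. The index stays infinite when the inputs are promised to be weakly mixing and unitarily equivalent on $L^2$.
\item If $1<p<\infty$, then $\sim_p$ is a complete analytic equivalence relation on $\mathcal H$. Measure-theoretic isomorphism on $\mathcal H$ is Borel reducible to $\sim_p$, and $\sim_p$ is not Borel reducible to isomorphism.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a):}
Connected graphs form a Borel set. By Theorem~\ref{thm:family} and Lemma~\ref{lem:between}, the set $\mathcal S_p$ of pairs of connected graphs with $F_G\sim_pF_H$ is not Borel. Since $G\mapsto F_G$ is continuous, $\sim_p$ is not Borel either.

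On inputs $(F_G,F_H)$, each query depends on at most one bit. Hence the output of a general algorithm is a locally constant function of $(G,H)$. An iterated pointwise limit of such functions is Borel, so it cannot be the indicator of $\mathcal S_p$. All inputs used here satisfy the stated promise.

\smallskip\noindent\textbf{(b):}
Closed balls of operators on $L^p(\omega)$ are Polish in the strong operator topology. Multiplication is continuous on them, and $F\mapsto\K_F$ is continuous. The equations $U\K_F=\K_{F'}U$ and $UU'=U'U=\id$ therefore define closed sets, and $\sim_p$ is a countable union of their projections. So $\sim_p$ is analytic.

Mutual embeddability of connected acyclic graphs on $\N$ is a complete analytic equivalence relation \cite{LR05}. For these graphs every embedding in our sense also preserves non-edges. Theorem~\ref{thm:family}(c) thus gives completeness of $\sim_p$.

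Isomorphism is analytic, so it reduces to $\sim_p$. Its classes are Borel, because they are pullbacks of orbits of a Polish group action \cite[Thm.~15.14]{Kec95}. A complete analytic equivalence relation has a non-Borel class, as one sees by collapsing a non-Borel analytic set to a point. So there is no reduction in the other direction.
\end{proof}

\section{Outlook And Further Directions}

For ergodic probability-preserving systems, the similarity class of the $L^1$ Koopman operator determines the system up to a common finite extension. No exponent $1<p<\infty$ has this property. On the graph family the difference is exact: $L^1$ sees isomorphism, $L^2$ sees nothing, and the other reflexive spaces see mutual embeddability.

Three questions remain open. The first is whether Theorem~\ref{thm:L1} holds on $L^\infty$ without weak$^*$ continuity. Such intertwiners are not combinations of joinings in general, so the trace is not defined on them. Even on the graph family we have only placed $\sim_\infty$ between isomorphism and mutual embeddability.

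The second is which commensurable systems are similar on $L^1$. Not all are: the product of a weakly mixing automorphism with a two-point rotation has the extra eigenvalue $-1$. In Proposition~\ref{prop:sunada} the common extension has the same degree over both systems, and we do not know whether this can always be arranged.

The third is the exact position of $\sim_1$ under Borel reducibility. Graph isomorphism reduces to it by Theorem~\ref{thm:family}(b). Theorem~\ref{thm:L1} suggests comparing it with isomorphism of ergodic automorphisms.

\end{document}
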